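\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\CC}{\mathcal C}

\title{Stable networks and the component-wise egalitarian Myerson value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent Every component additive network game has a pairwise stable network under the Myerson value, and also under the component-wise equal division rule. We ask whether this remains true for their proper convex combinations, the component-wise egalitarian Myerson values. It does if and only if there are at most four players. With five or more players, the two extreme rules are the only ones with this guarantee among all rules induced by a linear, efficient and anonymous value. However, the conflict between solidarity and stability can be removed by changing the payoffs of sparse components alone. We construct an anonymous, component balanced rule that pays exactly the component-wise egalitarian Myerson value on every $3$-connected component and always has a pairwise stable network. On nonnegative games it has a potential. Among regular anonymous rules with such a potential, $3$-connected cannot be replaced by $2$-connected.
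\end{abstract}

\section{Introduction}
We study network formation under the component-wise egalitarian Myerson value of Borkotokey, Goala, Kakoty and Boruah \cite{BGKB}. This rule, the $\alpha$-CEM value, gives weight $\alpha$ to the Myerson value \cite{Myerson,JW} and weight $1-\alpha$ to equal division within each component. It is the network counterpart of the egalitarian Shapley value \cite{Joosten,BFJ}. In \cite{BGKB} it is studied through axioms and through a bidding mechanism on a given network. But a player supports only the members of her own component, and she has a say in who they are. A productive country in a transport corridor, for instance, may close a route rather than subsidize the countries behind it. It is therefore natural to ask whether the players can settle on any network at all.

At both ends of the family they can. Jackson \cite{Jackson} shows that pairwise stable networks always exist under the Myerson value and under component-wise equal division. The two reasons are different. The first rule has a potential that adds over components \cite{HM}, while under the second one forms the richest component first. Neither argument applies to a mixture. Further sufficient conditions for existence are given in \cite{JWatts,CG}, and existence with continuous link intensities is proved in \cite{BM}.

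The known converse results suggest that there is little room for other rules. An exact network potential in the sense of \cite{CG} gives both ends of a link the same gain, and with Component Balance this forces the Myerson value \cite{JW}; see \cite{Qin,SDNT} for link formation games. In cost sharing games, only generalized weighted Shapley values guarantee pure equilibria \cite{GMW}. In coalition formation, core stability is tied to aligned preferences \cite{Pycia} and to a solidarity axiom \cite{AGIM}. We take from these papers the idea of treating guaranteed existence as an axiom. Their results do not decide the existence of pairwise stable networks for the rules considered here.

In this paper all games are component additive, and a rule is called \emph{stable} if every such game has a pairwise stable network. We obtain the following results.
\begin{itemize}
\item With at least five players, a rule induced by a linear, efficient and anonymous value is stable only if it is the Myerson value or component-wise equal division (Theorem~\ref{th:char}). For $0<\alpha<1$, the $\alpha$-CEM value is stable exactly when there are at most four players (Theorem~\ref{th:four}).
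\item For every $\alpha$ and any number of players, there is a stable rule that equals the $\alpha$-CEM value on all $3$-connected components (Theorem~\ref{th:rule}). It is anonymous and \emph{regular}: each component distributes its own worth, uses only its own data, and shares any increase in its worth equally. On nonnegative games it has a potential for the smaller of the two gains from a link.
\item For $\alpha<1$ and at least $2m-2$ players, no regular anonymous rule with such a potential equals the $\alpha$-CEM value on cycles of length $m$ (Theorem~\ref{th:cycle}).
\end{itemize}
The construction exploits the fact that a link needs the consent of both ends, so that only the less willing end matters. We grant a player her solidarity share once she is sufficiently well connected, under a condition that the two ends of a link can never attain through that link simultaneously.

Section~\ref{s:model} sets up the model and gives an example with no stable network. Section~\ref{s:char} contains the characterization, section~\ref{s:rule} the new rule, and section~\ref{s:end} concludes.

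\section{Model Formulation}\label{s:model}
We use the framework of \cite{JW,BGKB}.
\begin{itemize}
\item \textit{Networks}\\
The player set is $N=\{1,\dots,n\}$. A network $g$ is a set of links $ij$. Its set of non-isolated players is $N(g)$, their number is $n(g)$, and $\CC(g)$ is its set of components. Components and connected networks have at least one link. We write $g-i$ for $g$ without the links of player $i$. A \emph{line} is a network consisting of one path. A network is \emph{bridgeless} if each of its links lies on a cycle. It is \emph{$k$-connected} if it has more than $k$ players and, after any fewer than $k$ of them are removed, the others are still connected.

\item \textit{Games}\\
A game $v$ assigns an arbitrary real worth to each connected network, and $v(g)=\sum_{h\in\CC(g)}v(h)$. It is \emph{nonnegative} if all worths are. There are unique numbers $d_h$, the per capita dividends, with $v(g)=\sum_{h\subseteq g}n(h)d_h$, where $h$ runs over connected networks.

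\item \textit{Allocation rules}\\
A rule $Y$ assigns payoffs $Y_i(g,v)$, with zero for isolated players. We usually omit $v$. Let $P(g)=\sum_{h\subseteq g}d_h$ be the Hart--Mas-Colell potential \cite{HM}. It adds over components, and for connected $h$,
\begin{equation}\label{eq:P}
n(h)P(h)=v(h)+\sum_{i\in N(h)}P(h-i).
\end{equation}
The Myerson value is $Y^{MV}_i(g)=P(g)-P(g-i)$. It is the Shapley value of the game $S\mapsto v(g|_S)$, where $g|_S$ consists of the links of $g$ inside $S$. Component-wise equal division gives $Y_i^{CE}(g)=v(h)/n(h)$ to each member of a component $h$.

\item \textit{The $\alpha$-CEM value}\\
For $\alpha\in[0,1]$ put $\beta=1-\alpha$ and $Y^\alpha=\alpha Y^{MV}+\beta Y^{CE}$. A member $i$ of a component $h$ receives
\begin{equation}\label{eq:cem}
Y_i^\alpha(h)=t_h-\alpha P(h-i),\qquad\text{where } t_h=\alpha P(h)+\beta v(h)/n(h).
\end{equation}

\item \textit{Pairwise stability}\\
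An \emph{improving move} either severs a link to the strict benefit of one of its ends, or adds a link to the strict benefit of one end and without loss to the other. A network with no improving move is \emph{pairwise stable}. The \emph{margin} of a link $e\in g$ is
\[
\mu(g,e)=\min_{i\in e}\,[Y_i(g)-Y_i(g-e)].
\]
Thus $g$ is unstable if $\mu(g,e)<0$, and $g-e$ is unstable if $\mu(g,e)>0$.

\item \textit{Potentials}\\
We call $\Phi$ a \emph{potential} for $Y$ at $v$ if $\mu(g,e)=\Phi(g)-\Phi(g-e)$ for all $g$ and $e\in g$. In that case every improving move raises $\Phi$, or keeps it fixed and adds a link. Hence every sequence of improving moves is finite.
\end{itemize}

\begin{example}\label{ex}
Let $n=5$ and $0<\alpha<1$. We give a nonnegative game with no pairwise stable network under $Y^\alpha$. Write $A=12$, $B=23$, $C=34$, $D=45$, denote sets of links by juxtaposition, and let $H=ABCD$. Given the worths of the proper subnetworks of $h$, we may specify $t_h$ in place of $v(h)$. For small $\varepsilon>0$ take
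\[
t_A=2,\quad t_D=1,\quad t_B=t_C=\varepsilon,\quad t_{AB}=2+\varepsilon,\quad t_{CD}=1-\varepsilon,\quad v(BC)=v(ABC)=v(BCD)=\varepsilon .
\]
Put $\kappa=1+\beta/3$ and $q=\alpha\kappa$, so that $\alpha<q<1$. At $\varepsilon=0$ the numbers $P(H-i)$, $i=1,\dots,5$, are
\[
(1+\kappa)/4,\quad \kappa,\quad 3,\quad 2\kappa,\quad (1+\kappa)/2.
\]
Players $2,3,4$ then get $t_H-q$, $t_H-3\alpha$, $t_H-2q$ in $H$. Player $2$ gets $2$ in $H-B$, and players $3,4$ get $2-2\alpha$ and $1$ in $H-C$. Fix $t_H$ with
\[
\max\{2+\alpha,\,1+2q\}<t_H<2+q .
\]
Also at $\varepsilon=0$, we have $Y^\alpha_2(ABC)=\alpha(1+\kappa)/2<2$ and $Y^\alpha_4(BCD)=\alpha(1+\kappa)/4<1$. For $\varepsilon>0$ we have $Y_3^\alpha(BC)=(1+2\alpha)\varepsilon/3<\varepsilon$. So for small $\varepsilon$ every connected subnetwork of $H$ has positive worth, and Table~\ref{tab} gives an improving move from each of the sixteen subnetworks.

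\begin{table}[h]
\centering
\begin{tabular}{|l|l||l|l|}
\hline
Networks & Move & Networks & Move\\ \hline
$\emptyset,\ B,\ D,\ BD$ & add $A$ & $ABC,\ ABCD$ & $2$ severs $B$\\
$A,\ C,\ AB,\ AC$ & add $D$ & $CD,\ ACD,\ BCD$ & $4$ severs $C$\\
$AD$ & add $B$ & $BC$ & $3$ severs $B$\\
$ABD$ & add $C$ & & \\ \hline
\end{tabular}
\caption{Improving moves. They contain the cycle $AD\to ABD\to ABCD\to ACD\to AD$.}\label{tab}
\end{table}

For any other connected $h$ put $v(h)=2^{-|h\setminus H|}v(h\cap H)$. Severing a link $e\notin H$ never lowers the worth of a network, so it never lowers the Myerson payoff of an end of $e$. If the component of $e$ also contains a link of $H$, the worth rises strictly, and so does the payoff $Y^{CE}$ of one end. Hence each component of a stable network either lies in $H$ or is \emph{idle}, meaning that it has no link of $H$. By the table there must be an idle component. Player $2$ has a link of $H$, since otherwise $1$ and $2$ would both gain by adding $A$. The same holds for player $4$. The idle component therefore contains $1$ or $5$, say $1$ (the other case is alike). Then $B$ is present, so the idle component is $\{15\}$ and $C$ is present. But now $BC$ is a component, and player $3$ severs $B$.
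\end{example}

\section{Characterization}\label{s:char}
We use the following axioms.
\begin{axiom}\textbf{Component Balance}: $\sum_{i\in N(h)}Y_i(g,v)=v(h)$ for every $h\in\CC(g)$.\end{axiom}
\begin{axiom}\textbf{Locality}: The payoffs in a component $h$ depend only on $h$ and on the worths of its subnetworks.\end{axiom}
\begin{axiom}\textbf{Equal Increments}: If the worth of a connected network $h$ changes by $x$, and no other connected network changes its worth, then the payoff of each member of $h$ in $h$ changes by $x/n(h)$.\end{axiom}
\begin{axiom}\textbf{Anonymity}: Renaming the players in $g$ and $v$ renames the payoffs accordingly.\end{axiom}
\begin{axiom}\textbf{Stability}: Every game has a pairwise stable network.\end{axiom}

A rule is \emph{regular} if it satisfies the first three axioms. For a regular rule, the gains from links in a connected network $h$ depend only on the worths of subnetworks of $h$. They are all positive if $v(h)$ is high enough and all negative if $v(h)$ is low enough. To \emph{spoil} $h$ is to choose such a low worth. Several networks are always treated in increasing order of their number of links.

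\begin{definition}
Let $\varphi$ be a linear, efficient and anonymous value for cooperative games with player sets contained in $N$. The \emph{induced rule} $Y^\varphi$ pays each component $h$ according to $\varphi$ applied to the game $S\mapsto v(h|_S)$ on $N(h)$.
\end{definition}

This class of values is studied in \cite{RVZ}. It includes the egalitarian and discounted Shapley values \cite{Joosten} and the solidarity value \cite{NR}. In the unanimity game of $s$ players out of $m$, the value $\varphi$ pays all outsiders the same amount, and it pays each of the $s$ players $a^m_s/s$ more, for some real $a_s^m$. By linearity, for a connected network $h$ with $m$ players,
\begin{equation}\label{eq:Q}
Y_i^\varphi(h)=t_h-Q_m(h-i),\qquad Q_m(g)=\sum_{h'\subseteq g}a^m_{n(h')}\,d_{h'} .
\end{equation}
Here $t_h$ is $v(h)/m$ plus a linear function of the worths of proper subnetworks. Thus $Y^\varphi$ is regular, and a game can be specified by choosing, for each connected $h$, any one of $v(h)$, $d_h$ and $t_h$. The rule is determined by the numbers $a_s^m$ with $2\le s<m\le n$, and $Y^\alpha$ is the case in which they all equal $\alpha$.

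The following proposition turns Stability into inequalities.

\begin{proposition}\label{p:test}
Let $Y$ be regular, linear in $v$, and stable. Let $H$ be connected, $f\in H$, and let $v$ satisfy $\mu(H,f)=0$. Suppose that each subnetwork $g$ of $H$, other than $H$ and $H-f$, satisfies one of the following:
\begin{enumerate}
\item[(i)] $f\notin g$, and $\mu(g+e,e)\ge0$ for some $e\in H\setminus g$ with $e\ne f$;
\item[(ii)] $f\in g$, and $\mu(g,e)\le0$ for some link $e$ of the component containing $f$;
\item[(iii)] $\mu(g+e,e)>0$ for some $e\in H\setminus g$.
\end{enumerate}
Then $\mu(H,e)\ge0$ for all $e\in H$.
\end{proposition}
\begin{proof}
Suppose that some margin in $H$ is negative. Choose a game $w$ in which all gains from links in a connected network $h$ are positive if $f\notin h$ or $h=H$, and negative otherwise. Consider $v+\eta w$ for small $\eta>0$. The inequalities in (i) and (ii) become strict, and those in (iii) remain strict. The margin of $f$ in $H$ is positive, and $H$ still has a negative margin. So every subnetwork of $H$ has an improving move to another subnetwork of $H$. Now spoil all connected networks not contained in $H$. This does not affect the subnetworks of $H$, and every other network has a spoiled component. No network is pairwise stable, a contradiction.
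\end{proof}

For an induced rule and a connected network $H$ with $m$ players, define the thresholds
\[
\tau(e,i)=Y_i^\varphi(H-e)+Q_m(H-i)\quad(i\in e\in H),\qquad \tau(e)=\max_{i\in e}\tau(e,i).
\]
They do not depend on $v(H)$, and $\mu(H,e)=t_H-\tau(e)$. When we apply Proposition~\ref{p:test} to a link $f$, we always set $t_H=\tau(f)$. Its conclusion then reads $\tau(f)\ge\tau(e,i)$ for all $i\in e\in H$.

\begin{theorem}\label{th:char}
Let $n\ge5$ and let $\varphi$ be linear, efficient and anonymous. Then $Y^\varphi$ is stable if and only if $Y^\varphi=Y^{MV}$ or $Y^\varphi=Y^{CE}$.
\end{theorem}
\begin{proof}
Sufficiency is due to \cite{Jackson}. Indeed, $P$ is a potential for $Y^{MV}$, and under $Y^{CE}$ each improving move lexicographically raises the decreasingly ordered payoff vector.

Now let $Y=Y^\varphi$ be stable and put $\delta=a_2^3$. We first show that $\delta\in\{0,1\}$, using the line $H=ABCD$ of Example~\ref{ex}. Write
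\[
c_2=a^5_2,\qquad c_3=a^5_3,\qquad \lambda=(2+\delta)/3,\qquad \nu=c_2-\lambda c_3 .
\]
In $AB$, players $1,2,3$ get $t_{AB}-\delta t_B$, $t_{AB}$ and $t_{AB}-\delta t_A$. Hence $d_{AB}=t_{AB}-\lambda(t_A+t_B)$ and $Q_5(AB)=c_3t_{AB}+\nu(t_A+t_B)$. With the same formulas for $CD$ we obtain
\begin{align*}
\tau(B,2)&=t_A+c_3t_{CD}+\nu(t_C+t_D), & \tau(B,3)&=t_{CD}-\delta t_D+c_2(t_A+t_D),\\
\tau(C,4)&=t_D+c_3t_{AB}+\nu(t_A+t_B), & \tau(C,3)&=t_{AB}-\delta t_A+c_2(t_A+t_D).
\end{align*}

Let $v$ vanish on the subnetworks of $BCD$, let $t_A,t_{AB}\le0$, and spoil $ABC$. Proposition~\ref{p:test} applies to $f=A$ by (i) and (ii), and $\tau(A)=0$. So the four thresholds above are at most zero. The choices $(t_A,t_{AB})=(-1,0)$ and $(0,-1)$ give
\begin{equation}\label{eq:signs}
c_2\ge\max\{0,\delta\},\qquad \nu\ge0,\qquad c_3\ge0 .
\end{equation}

Next put $\rho=\max\{1,\delta\}$ and $q=\rho c_3+\nu$. For $x,z\ge0$ and real $r$, take
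\[
t_A=x,\quad t_B=r,\quad t_C=0,\quad t_D=z,\quad t_{AB}=\rho x,\quad t_{CD}=\rho z,
\]
and spoil $BC$, $ABC$ and $BCD$. Then
\[
\mu(AB,B)=\mu(CD,C)=0,\qquad \mu(CD,D)=\rho z,\qquad \mu(AB,A)=\rho x-\max\{r,\delta r\}.
\]
By (i) and (ii), the proposition applies to $f=C$ if $\mu(AB,A)\ge0$, and to $f=B$ if $r\le0$. It also applies to $f=B$ if $0<r<x$, since a network with component $B$ then satisfies (iii) with $e=A$. The thresholds are
\begin{align*}
\tau(B)&=\max\{x+qz,\ c_2(x+z)+(\rho-\delta)z\},\\
\tau(C)&=\max\{z+qx+\nu r,\ c_2(x+z)+(\rho-\delta)x\}.
\end{align*}

Suppose $\delta>1$, and take $(x,z,r)=(1,0,\frac12)$. By (\ref{eq:signs}), $\tau(B)=c_2=\lambda c_3+\nu$, whereas $\tau(C)\ge\delta c_3+\frac32\nu$. Since $\delta>\lambda$, the inequality $\tau(B)\ge\tau(C)$ forces $c_3=\nu=0$. Then $c_2=0$, contrary to (\ref{eq:signs}).

Suppose $\delta<1$. The choice $(x,z,r)=(1,0,0)$ gives $c_2+1-\delta\le\max\{1,c_2\}$, so $c_2\le\delta$. By (\ref{eq:signs}), $c_2=\delta\ge0$. Moreover $\lambda q\le c_2<\lambda<1$, so $q<1$. Take $z=1$, and take $x>0$ and $r\le0$ close to zero. The proposition applies to both $B$ and $C$, whence
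\[
1+\delta x=\tau(B)=\tau(C)=1+qx+\nu r .
\]
Thus $\nu=0$ and $c_3=q=\delta$. It follows that $\delta=c_2=\lambda\delta$, that is, $\delta=0$.

Two cases remain. In both, $e_k$ is the link between $k$ and $k+1$, and $H_k=\{e_1,\dots,e_{k-1}\}$.

\medskip\noindent\textbf{Case (a)}: $\delta=0$. Suppose that some $a^m_s\neq0$. Take the least such $m$, so that $m\ge4$, and then the least $s$. Let $H=H_m$. Its proper subnetworks are paid by $Y^{CE}$. Consider games that vanish on all connected networks except $H_2,\dots,H_m$. Inside $H$, the only possibly nonzero dividends are $d_{H_k}=[v(H_k)-v(H_{k-1})]/k$.

If $v(H_k)\le0$ for all $k<m$, the proposition applies to $f=e_1$ by (i) and (ii). It gives
\[
0=\tau(e_1)\ge\tau(e_s,s+1)=a_s^m\,[v(H_s)-v(H_{s-1})]/s .
\]
For $s\ge3$ the bracket can have either sign. Hence $s=2$ and $a:=a^m_2>0$.

Now take $v(H_2)=2$, $v(H_3)=3$, and $v(H_k)=0$ for $3<k<m$. All margins in subnetworks of $H-e_2$ are nonnegative, and player $2$ gains from $e_2$ in no proper subnetwork of $H$. So the proposition applies to $f=e_2$. But $\tau(e_2)=\max\{1,a\}<1+a=\tau(e_3,3)$. This contradiction shows that $Y=Y^{CE}$.

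\medskip\noindent\textbf{Case (b)}: $\delta=1$. Suppose that some $\gamma_s:=a_s^m-1$ is nonzero, and take the least such $m$, so that $m\ge4$. Let $H=H_m$. Its proper subnetworks are paid by $Y^{MV}$, so their margins are differences of $P$, and
\[
\tau(e,i)=P(H-e)+\sum_{h\subseteq H-i}\gamma_{n(h)}d_h .
\]
Dividends of proper subnetworks are zero below unless specified. If the only nonzero ones are positive dividends of single links, the proposition applies to every link with zero dividend. Taking $d_{e_1}=1$ gives $1+\gamma_2=\tau(e_3)\ge\tau(e_2,2)=1$. If $m\ge5$, taking $d_{e_1}=d_{e_3}=1$ gives $2+\gamma_2=\tau(e_2)\ge\tau(e_4,5)=2+2\gamma_2$. So $\gamma_2=0$ when $m\ge5$.

If $m=4$, we obtain $\gamma_2\le0$ from the longer line $ABCD$. Let $a=a^4_2$ and $x\in\{0,1\}$. Take $d_A=x$, $d_C=1$, and zero dividends for the other lines with at most three players. Put $t_{ABC}=a+x$ and spoil $BCD$. In $ABC$, players $1,2$ get $x$ and players $3,4$ get $a+x-ax$. Thus $\mu(ABC,B)\le0$, and the proposition applies to $ABCD$ with $f=B$. Here
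\[
\tau(B)=\max\{x+c_2,\ 1+c_2x\}.
\]
For $x=1$ we have $v(ABC)=4$ and $d_{ABC}=0$, so $\tau(D,5)=2c_2$ and hence $c_2\le1$. For $x=0$ we then get $1=\tau(B)\ge\tau(D,4)=a$. So $\gamma_2=0$ for $m=4$ as well.

Return to $H=H_m$ and take $s\ge3$ with $\gamma_s\ne0$. Choose $\eta$ close to zero with $\gamma_s\eta>0$, and put
\[
d_{H_s}=\eta,\qquad d_{e_1}=-\eta,\qquad d_{e_2}=\dots=d_{e_{m-2}}=1 .
\]
Let $f=e_1$, so $t_H=\tau(e_1)=m-3$. Each of $e_2,\dots,e_{m-2}$ has margin $1+O(\eta)$ in every subnetwork of $H$ containing it, including $H$. A network lacking one of these links therefore satisfies (iii). The network $H-e_1-e_{m-1}$ satisfies (i), and $H-e_{m-1}$ satisfies (ii) with $e=e_1$, both with equality. So the proposition applies. But $\tau(e_{m-1},m)=m-3+\gamma_s\eta>\tau(e_1)$. This contradiction shows that $Y=Y^{MV}$.
\end{proof}

The bound of five players is exact, and it is the same for every degree of solidarity.

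\begin{theorem}\label{th:four}
Let $0<\alpha<1$. The $\alpha$-CEM value is stable if and only if $n\le4$.
\end{theorem}
\begin{proof}
For $n\ge5$ apply Theorem~\ref{th:char}. For $n\le4$, let $g^*$ maximize
\[
\Psi(g)=\alpha P(g)+\beta\max_{k\in N}Y_k^{CE}(g),
\]
and have the most links among the maximizers. Suppose that an improving move leads from $g^*$ to $g'$. Let $U$ be the player set of the component containing the link concerned, in the larger of the two networks. Put $E(g)=\max_{k\in U}Y_k^{CE}(g)$ and $W=\alpha P+\beta E$. The margin of the link is the increase in $W$ from adding it. So the move raises $W$, or keeps it fixed and adds a link. We show that the same is true of $\Psi$, which contradicts the choice of $g^*$.

If $|U|=2$, then $P$ and $E$ change by the same amount and the payoffs outside $U$ are unchanged. The changes in $\Psi$ and $W$ thus have the same sign.

Let $|U|\ge3$. Since $\Psi\ge W$, it suffices to show that $\Psi(g^*)=W(g^*)$. This can fail only if $n=4$, $|U|=3$ and $E(g^*)<0$. Then no member of $U$ is isolated, so $g^*$ is a connected network with $v(g^*)<0$. By (\ref{eq:P}), $P(g^*-k)>P(g^*)$ for some $k$. Hence $\Psi(g^*-k)\ge\alpha P(g^*-k)>\alpha P(g^*)=\Psi(g^*)$, which is impossible.
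\end{proof}

\begin{remark}
The proof of Theorem~\ref{th:char} uses games with negative worths, such as arise when links are costly. We do not claim the characterization for nonnegative games alone. By Example~\ref{ex}, the failure of the $\alpha$-CEM value with five players does not depend on negative worths.
\end{remark}

\section{A Stable Solidarity Rule}\label{s:rule}
The obstructions in section~\ref{s:char} all occur on lines. One cannot simply switch between $Y^{MV}$ on sparse components and $Y^\alpha$ on dense ones and expect a potential, since both ends of a link that makes a component dense would change regime together. We therefore let the players change regime one at a time.

\begin{definition}
Player $i$ is \emph{anchored} in $K\in\CC(g-i)$ if $K$ is bridgeless and $i$ has at least two links in $g$ to players of $K$. A link $ij\in g$ is \emph{critical for $i$} if there is a $K$ in which she is anchored in $g$ but not in $g-ij$.
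\end{definition}

Note that $\CC(g-i)$ does not change when $i$ adds or severs links.

\begin{proposition}\label{p:crit}
No link is critical for both of its ends.
\end{proposition}
\begin{proof}
Let $ij$ be critical for $i$. Then $j$ belongs to a bridgeless $K\in\CC(g-i)$, and $i$ has a second link $ik$ into $K$. Let $K'$ be the component of $g-j$ containing $ik$. Take a path in $K$ from $k$ to $j$, with last link $xj$. Then $x\in N(K')$. The link $xj$ lies on a cycle of $K$, and the other neighbour $y$ of $j$ on this cycle is also in $N(K')$. So $j$ has three distinct neighbours $i,x,y$ in $K'$. She keeps two of them when $ij$ is severed, so $ij$ is not critical for her.
\end{proof}

\begin{definition}
Let $\alpha\in[0,1]$. For $K\in\CC(g-i)$ put
\[
r_i(g,K)=\begin{cases}
\Phi(K)&\text{if $i$ has no link into $K$,}\\
\max\{\Phi(K),\alpha P(K)\}&\text{if $i$ has a link into $K$ but is not anchored in $K$,}\\
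\alpha P(K)&\text{if $i$ is anchored in $K$.}
\end{cases}
\]
Here $\Phi$ adds over components and is defined on connected networks, by recursion on the number of players, through
\begin{equation}\label{eq:Phi}
n(h)\Phi(h)=v(h)+\sum_{i\in N(h)}\ \sum_{K\in\CC(h-i)}r_i(h,K).
\end{equation}
The \emph{anchored $\alpha$-CEM value} is
\begin{equation}\label{eq:Z}
Z_i^\alpha(g,v)=\Phi(g)-\sum_{K\in\CC(g-i)}r_i(g,K).
\end{equation}
\end{definition}

Let $\Phi^*(g)=\max_{g'\subseteq g}\Phi(g')$. This function also adds over components.

\begin{proposition}\label{p:bound}
In every game, $\alpha P\le\Phi^*$. In every nonnegative game, $\alpha P\le\Phi$.
\end{proposition}
\begin{proof}
It suffices to consider a connected $h$. Each member $i$ has a link into every $K\in\CC(h-i)$, so $r_i(h,K)\ge\alpha P(K)$. By (\ref{eq:Phi}) and (\ref{eq:P}),
\[
\Phi(h)\ge\alpha P(h)+\beta v(h)/n(h).
\]
If $v(h)\ge0$, this gives $\alpha P(h)\le\Phi(h)\le\Phi^*(h)$. If $v(h)<0$, then $P(h)<P(h-i)$ for some $i$ by (\ref{eq:P}). Induction on the number of players now gives $\alpha P(h)\le\alpha P(h-i)\le\Phi^*(h-i)\le\Phi^*(h)$.
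\end{proof}

\begin{theorem}\label{th:rule}
For every $n$ and every $\alpha\in[0,1]$, the rule $Z^\alpha$ is regular, anonymous and continuous in $v$, and it has the following properties.
\begin{enumerate}
\item[(i)] In every game, it equals the $\alpha$-CEM value on every $3$-connected component.
\item[(ii)] Every game has a pairwise stable network in which, moreover, no player gains by severing any set of her links.
\item[(iii)] On nonnegative games, $Z^\alpha$ is additive in $v$ and has the potential $\Phi$. In these games every sequence of improving moves is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
In (\ref{eq:Z}) the components of $g$ not containing $i$ cancel. So isolated players get zero and Locality holds. Equation (\ref{eq:Phi}) is Component Balance. It also gives Equal Increments, since the terms $r_i(h,K)$ involve only proper subnetworks of $h$. Anonymity and continuity follow from the recursion.

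(i) Let $h$ be $3$-connected. For each member $i$, the network $h-i$ is $2$-connected, hence bridgeless, and $i$ has at least three links into it. Thus $Z_i^\alpha(h)=\Phi(h)-\alpha P(h-i)$. By (\ref{eq:cem}), $Z_i^\alpha(h)-Y_i^\alpha(h)$ is the same for all members, and by Component Balance it is zero.

(ii) Let $g$ maximize $\Phi$ and have the most links among the maximizers. If $ij\notin g$, then $\Phi(g+ij)<\Phi(g)$. By Proposition~\ref{p:crit}, the link $ij$ of $g+ij$ is not critical for one of its ends, say $i$. Adding it then lowers none of the terms $r_i(\cdot,K)$. Hence $i$ strictly loses, and the link is not added.

Now let $g'$ arise from $g$ when player $i$ severs some of her links. Let $\mathcal D$ be the set of those $K\in\CC(g-i)$ into which she has a link in $g$ but none in $g'$. For $K\notin\mathcal D$ we have $r_i(g',K)\ge r_i(g,K)$. For $K\in\mathcal D$ we have $r_i(g',K)=\Phi(K)$, and $r_i(g,K)\le\Phi^*(K)$ by Proposition~\ref{p:bound}. Therefore
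\[
Z_i^\alpha(g')-Z_i^\alpha(g)\ \le\ \Phi(g')+\sum_{K\in\mathcal D}[\Phi^*(K)-\Phi(K)]-\Phi(g).
\]
Each $K\in\mathcal D$ is a component of $g'$. Replace each of them by a subnetwork attaining $\Phi^*(K)$, and call the result $g''$. The right-hand side is $\Phi(g'')-\Phi(g)\le0$.

(iii) By Proposition~\ref{p:bound}, in a nonnegative game $r_i(g,K)$ equals $\alpha P(K)$ if $i$ is anchored in $K$, and $\Phi(K)$ otherwise. So (\ref{eq:Phi}) and (\ref{eq:Z}) are additive in $v$. An end of $e\in g$ for whom $e$ is not critical gains exactly $\Phi(g)-\Phi(g-e)$ from it. An end for whom it is critical gains a further $\Phi(K)-\alpha P(K)\ge0$. By Proposition~\ref{p:crit}, $\mu(g,e)=\Phi(g)-\Phi(g-e)$.
\end{proof}

\begin{remark}
In a nonnegative game, a player receives her marginal contribution to $\Phi$, plus a solidarity share $\Phi(K)-\alpha P(K)\ge0$ for each group $K$ in which she is anchored. On trees nobody is anchored, and in such games the rule is then the Myerson value. Stability is not achieved by keeping the players away from dense networks. Under any regular rule, each network $g$ is the only pairwise stable network of some game: make all margins positive in the connected subnetworks of $g$, and spoil all other connected networks.
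\end{remark}

Finally, we show that a rule with a potential cannot retain the $\alpha$-CEM value on cycles.

\begin{theorem}\label{th:cycle}
Let $0\le\alpha<1$, $m\ge3$ and $n\ge2m-2$. Let $Y$ be regular and anonymous, with a potential at every nonnegative game. Then $Y$ differs from the $\alpha$-CEM value on a cycle of $m$ players in some nonnegative game.
\end{theorem}
\begin{proof}
All games in this proof are nonnegative. Let $\Phi$ now denote the potential of $Y$ with $\Phi(\emptyset)=0$. Then $\Phi(g)$ is the sum of the margins as the links of $g$ are added one by one. So it adds over components, depends only on the worths of subnetworks of $g$, and is invariant under renaming the players. Put
\[
b_i(g)=Y_i(g)-\Phi(g)+\Phi(g-i).
\]
This number depends only on the component of $i$ and is zero if $i$ is isolated. By the definition of a potential,
\begin{equation}\label{eq:b}
\min_{i\in e}\,[b_i(g)-b_i(g-e)]=0\qquad\text{for all } e\in g.
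\end{equation}
In particular, $b_i$ never falls when $i$ adds a link, and $b_i\ge0$.

We claim that $b_i=0$ for each end player $i$ of a line with at most $m$ players. For a single link this follows from (\ref{eq:b}), Locality and Anonymity. Proceeding by induction, consider a line $K+ij$, where $K$ is a line with end $j$. Since $2n(K)\le n$, there is a copy $K'$ of $K$ on other players in which $i$ is the copy of $j$. Let $G=K+ij+K'$. Keep the worths of the subnetworks of $K+ij$, and choose the other worths so that the game is invariant under the reflection of $G$. This is possible because $K+ij$ and its reflection share only the link $ij$. By induction $b_i(G-ij)=b_j(G-ij)=0$, and by Anonymity $b_i(G)=b_j(G)$. So (\ref{eq:b}) gives $b_i(G)=0$. If $i$ severs her link in $K'$, her component becomes $K+ij$. Hence $b_i(K+ij)=0$, as claimed.

Let $T$ be the cycle through $1,2,\dots,m$. Give worth $m-1$ to the lines $T-1$ and $T-2$, and zero to all other connected networks. For $i=1,2$ we have $P(T-i)-P(T-3)=1$. By Equal Increments and Anonymity, also $\Phi(T-i)-\Phi(T-3)=1$. If $Y(T)=Y^\alpha(T)$, then (\ref{eq:cem}) gives
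\[
b_1(T)=b_2(T)=b_3(T)+1-\alpha>0 .
\]
Let $e$ be the link between $1$ and $2$. These players are the ends of the line $T-e$, so $b_1(T-e)=b_2(T-e)=0$. This contradicts (\ref{eq:b}).
\end{proof}

\begin{remark}
Let $n\ge4$ and $\alpha<1$, and consider regular anonymous rules with a potential at every nonnegative game. Cycles are $2$-connected. Hence, by Theorems~\ref{th:rule} and~\ref{th:cycle}, such a rule can equal the $\alpha$-CEM value on all $k$-connected components if and only if $k\ge3$.
\end{remark}

\section{Conclusions}\label{s:end}
The Myerson value and component-wise equal division each guarantee a pairwise stable network. From five players on, no other rule induced by a linear, efficient and anonymous value does, and this includes every proper mixture of the two. A designer who may condition solidarity on a player's links can nevertheless keep the $\alpha$-CEM payoffs on all $3$-connected components and still guarantee stability.

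Theorem~\ref{th:cycle} assumes a potential, which is more than Stability. We leave open whether a regular stable rule without a potential can equal the $\alpha$-CEM value on all $2$-connected components. Our rule is additive on nonnegative games and piecewise linear in general. We also leave open whether a regular anonymous rule that is linear on all games can have properties (i) and (ii) of Theorem~\ref{th:rule}.

\end{document}
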